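\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\LL{\mathcal{L}}
\def\Q{\mathcal{Q}}
\def\bx{\mathbf{x}}
\def\epi{\mathop{\rm epi}}
\def\spn{\mathop{\rm span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Closedness and duality in stochastic programming\\ with infinitely many decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pennanen showed that the parameters for which a convex stochastic program is feasible form a closed set when the adapted directions of recession form a linear space. That theorem and its later refinements allow finitely many periods and finitely many variables per period. We remove both restrictions. The linearity condition is then no longer sufficient, and we identify the condition that replaces it. The new condition is necessary and sufficient for closedness in all problems with a given barrier cone, and it yields existence of solutions and absence of a duality gap. Sufficiency is proved path by path and needs neither convexity nor a reference measure. For finitely many periods and semicoercive constraints in Hilbert spaces, the original condition is shown to be enough.
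\end{abstract}

\section{Introduction}

Suppose that real-valued decisions $x_i$ are indexed by a countable well-ordered set $I$, and that $x_i$ must be $\F_i$-measurable, where $(\F_i)_{i\in I}$ is a filtration on a probability space $(\Omega,\F,P)$. Writing $\N$ for the space of such strategies, we study the problem
\begin{equation}\label{p}
\text{minimize}\quad Ef(x(\omega),u(\omega),\omega)\quad\text{over }x\in\N,
\end{equation}
where the random parameter $u$ has countably many components. The index set can describe an infinite horizon. Since the $\sigma$-algebras may repeat, it can also assign infinitely many variables to each period.

Existence and duality for \eqref{p} rest on the closedness of sets of the form
\begin{equation}\label{C}
\C=\{u\mid\exists x\in\N:\ (x,u)\in C\text{ a.s.}\},
\end{equation}
where $C$ is a random set. For $C$ closed, convex and finite-dimensional, Pennanen \cite[Theorem~8]{pen} proved that $\C$ is $\sigma(L^p,L^q)$-closed provided that
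\begin{equation}\label{lin}
\{z\in\N\mid(z,0)\in C^\infty\text{ a.s.}\}\quad\text{is a linear space}.
\end{equation}
Here $C^\infty$ is the recession cone. In a frictionless market, \eqref{lin} is the no-arbitrage condition.

The theorem has since been developed in several directions. Pennanen and Perkki\"o \cite{pp12} obtained existence and absence of a duality gap for general convex objectives, and their lower bound on $f$ was relaxed in \cite{per} and \cite[Theorem~31]{pp22}. Pennanen, Perkki\"o and R\'asonyi \cite{ppr} used horizon functions to prove existence in nonconvex problems. Without a reference measure, Bouchard and Nutz \cite[Theorem~2.2]{bn} proved closedness for frictionless markets, and Neufeld and \v{S}iki\'c \cite{ns} proved an existence theorem under a quasi-sure form of \eqref{lin}. For proportional transaction costs there are criteria that go beyond \eqref{lin}; see \cite{jbw,km}. In all these works $I$ is finite. Their arguments use an induction over periods or dimensions that has no starting point when $I$ is infinite.

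Existence theory over an infinite horizon usually relies on compactness or growth conditions in each period; see e.g.\ \cite{sch75,evs,fw}. Condition \eqref{lin} was designed to avoid such assumptions. The deterministic results closest to ours are Toeplitz's theorem on row-finite linear systems \cite{toe}, Dieudonn\'e's closedness theorem for locally compact convex sets \cite{die}, and the theory of semicoercive problems in \cite{bbgt}.

We show that \eqref{lin} does not imply closedness when $I$ is infinite, even in a frictionless market that stops at a finite random time. The right condition, which we call \emph{local linearity}, asks that $C$ be a countable intersection of finite-dimensional constraints, each satisfying \eqref{lin}. In the setting of \cite{pen} it is equivalent to \eqref{lin}. We prove that it implies closedness, with a limit strategy given by a single nonanticipative Borel function of the approximating strategies. This function does not depend on $C$, $P$ or the filtration, and the result extends to nonconvex sets and to nondominated families of measures. For convex problems we deduce existence and absence of a duality gap. We also prove a converse: if $C$ is not locally linear, closedness fails for some constraint with the same barrier cone. To our knowledge, the results for infinite $I$ are new.

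Closedness and lower semicontinuity of the data always refer to the product topology. This covers infinite sums of nonnegative running costs. It does not cover long-run averages or constraints on limiting wealth such as those in Schachermayer \cite{sch94}.

Section~\ref{sec:cd} sets up the dual problem, and Section~\ref{sec:ex} introduces local linearity with examples. Section~\ref{sec:cl} proves closedness and duality, and Section~\ref{sec:nec} proves the converse. Section~\ref{sec:semi} shows that \eqref{lin} itself suffices for semicoercive problems with finitely many periods.

\section{Conjugate duality}\label{sec:cd}

For a countable set $J$, the space $\R^J$ carries the product topology, and $\R^{(J)}$ denotes its finitely supported elements. The continuous linear functionals on $\R^J$ are given by $\R^{(J)}$, and all linear functionals on $\R^{(J)}$ are given by $\R^J$. For finite $F\subset J$ we regard $\R^F$ as a subspace of $\R^{(J)}$.

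Let $L^p(J)$ be the product of $J$ copies of $L^p(\Omega,\F,P)$. Let $L^q_0(J)$ consist of the elements of $L^q(J)$ whose components vanish outside a nonrandom finite set. For conjugate exponents $p,q\in[1,\infty]$, these spaces are paired by $E[u\cdot y]$, and \emph{weakly closed} refers to this pairing. The set $\C$ in \eqref{C} is taken in $L^0(J)$. An expectation is $+\infty$ when the positive part is not integrable.

Without loss of generality, $\F$ is complete and each $\F_i$ contains the null sets. A set-valued mapping is \emph{measurable} if its graph is product measurable. We use the selection theorem in the following form \cite[Theorems~III.22 and III.23]{cv}. A measurable mapping from a complete probability space to a Polish space has a measurable domain, and on that domain it has a sequence of measurable selections that is dense in each value.

If $C:\Omega\rightrightarrows\R^I\times\R^J$ has nonempty closed convex values and support function $\sigma_C$, we call
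\[
V(\omega)=\{v\in\R^{(I)}\mid\exists y\in\R^{(J)}:\ \sigma_{C(\omega)}(v,y)<\infty\}
\]
its \emph{barrier cone}. By separation, $(z,0)\in C^\infty$ if and only if $v\cdot z\le0$ for all $v\in V$. A subspace of $\R^{(I)}$ equals its double annihilator. Hence, for fixed $\omega$ and any $M\subset\R^{(I)}$,
\begin{equation}\label{span}
C+\R(z,0)=C\ \text{ for all }z\in M^\perp\quad\Longrightarrow\quad V\subset\spn M.
\end{equation}

The next lemma transfers two standard finite-dimensional facts to product spaces.

\begin{lemma}\label{lem:sel}
Let $K$ be countable and let $C:\Omega\rightrightarrows\R^K$ be measurable with nonempty closed convex values.
\begin{enumerate}
\item[(i)] There are $c^l\in L^\infty_0(K)$, $l=1,2,\ldots$, with $\sigma_C(c^l)<\infty$ such that
$C=\{a\mid c^l\cdot a\le\sigma_C(c^l)\ \forall l\}$.
\item[(ii)] If $C$ has a selection in $L^\infty(K)$, then for every $c\in L^1_0(K)$,
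\[
E\sigma_C(c)=\sup\{E[c\cdot a]\mid a\in L^\infty(K),\ a\in C\text{ a.s.}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For finite $F\subset K$, let $C_F$ be the closure of the projection of $C$ to $\R^F$. It is measurable, and $a\in C$ if and only if $a_F\in C_F$ for all $F$. For each rational $b\in\R^F$, take the unit vector pointing to $b$ from the nearest point of $C_F$, or zero if $b\in C_F$. These vectors are measurable. Since the nearest point depends continuously on $b$, the corresponding supporting half-spaces intersect in $C_F$.

(ii) Let $a^0\in L^\infty(K)$ be a selection, and let $(a^l)$ be a dense sequence of measurable selections. For each $l$ there are events of probability arbitrarily close to one on which every component of $a^l$ is bounded. Replacing $a^l$ by $a^0$ outside countably many such events, we get an a.s.\ dense sequence in $L^\infty(K)$, again denoted $(a^l)$. Each $\max_{0\le l\le n}c\cdot a^l$ equals $c\cdot a$ for a selection $a\in L^\infty(K)$, so monotone convergence applies.
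\end{proof}

The multipliers for the information constraint will come from
\[
\N^\perp=\{w\in L^1_0(I)\mid E[w_i\,|\,\F_i]=0\ \forall i\in I\}.
\]
The following is \cite[Lemma~2]{per}; we include the short proof.

\begin{lemma}\label{lem:zero}
If $x\in\N$, $w\in\N^\perp$ and $E(x\cdot w)^+<\infty$, then $x\cdot w$ is integrable with mean zero. In particular, $x\cdot w\le0$ a.s.\ implies $x\cdot w=0$ a.s.
\end{lemma}

\begin{proof}
We may take $I=\{1,\ldots,n\}$. Put $\F_{n+1}=\F$ and $M_t=\sum_{s<t}x_sE[w_s\,|\,\F_t]$, so that $M_1=0$ and $M_{n+1}=x\cdot w$. On any $\F_t$-measurable set where $x_1,\ldots,x_t$ are bounded, $M_{t+1}$ is integrable with conditional expectation $M_t$. Hence, if $M_{t+1}^+$ is integrable, so is $M_t^+$, and $EM_t=EM_{t+1}$. Backward induction finishes the proof.
\end{proof}

Let $f:\R^I\times\R^J\times\Omega\to(-\infty,+\infty]$ be a \emph{convex normal integrand}, that is, jointly measurable, and convex and lower semicontinuous in $(x,u)$. Let $f^*$ be its conjugate on $\R^{(I)}\times\R^{(J)}$, and let $\varphi(u)$ be the optimal value of \eqref{p}. Fenchel's inequality and Lemma~\ref{lem:zero} give
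\begin{equation}\label{weak}
\varphi(u)\ \ge\ \sup\{E[u\cdot y]-Ef^*(w,y)\mid w\in\N^\perp,\ y\in L^q_0(J)\}
\end{equation}
for $u\in L^p(J)$. Each pair $(w,y)$ involves only finitely many dates, so the dual problem carries no transversality condition.

\section{Local linearity and examples}\label{sec:ex}

The \emph{horizon cone} $S^\infty$ of a nonempty set $S\subset\R^n$ consists of the limits of sequences $\eps_ks^k$ with $s^k\in S$ and $0<\eps_k\to0$. For closed convex sets it is the recession cone \cite[Theorem~3.6]{rw98}. We put $\emptyset^\infty=\{0\}$.

A mapping $C:\Omega\rightrightarrows\R^I\times\R^J$ is a \emph{cylinder} if its values are closed and membership in them depends only on a nonrandom finite set of coordinates. We identify a cylinder with its finite-dimensional base. If $F\subset I$ indexes the decisions involved, its \emph{invariance space} is
\[
L(\omega)=\{z\in\R^F\mid C(\omega)+\R(z,0)=C(\omega)\}.
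\]
The cylinder satisfies the \emph{linearity condition} if every adapted $z$ with $(z,0)\in C^\infty$ a.s.\ belongs to $L$ a.s. For nonempty convex values this is \eqref{lin}.

We say that $C$ is \emph{locally linear} if $C=\bigcap_{k=1}^\infty C^k$ a.s.\ for cylinders $C^k$ that satisfy the linearity condition. If $C$ has nonempty convex values, this implies \eqref{lin}, because a recession direction of $C$ is a horizon direction of each $C^k$. If in addition $I$ and $J$ are finite, the converse holds with $C^k=C$.

Models with $d$ variables at each date $t=0,1,\ldots$ correspond to the set $I=\{0,1,\ldots\}\times\{1,\ldots,d\}$ with the lexicographic order.

\begin{example}[Linear equations]\label{ex:eq}
Let $a^j$, $j\in J$, be random elements of $\R^{(I)}$. They need not be adapted, and their supports may depend on $\omega$. The constraint $a^j\cdot x=u_j$, $j\in J$, is locally linear. Indeed, it is the intersection, over $j\in J$ and finite $F\subset I$, of the cylinders
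\[
1_{\{a^j\in\R^F\}}(a^j\cdot x-u_j)=0,
\]
whose values are linear spaces.
\end{example}

\begin{example}[Running costs]\label{ex:lq}
Let $f=\sum_kf_k$, where each $f_k\ge0$ is a convex normal integrand of finitely many variables. We view $\epi f$ as a constraint on $x$ with parameter $(u,r)$, where $r$ bounds the cost. It is locally linear if the epigraphs of infinitely many partial sums satisfy the linearity condition. This is automatic when each $f_k$ is either $|A_kx-u_k|^2$ or the indicator function of $A_kx=u_k$, for a random matrix $A_k$. Linear-quadratic control with random coefficients and singular weights is of this form.
\end{example}

\begin{example}[Currency markets]\label{ex:cur}
Consider the market model of \cite{pen} over an infinite horizon:
\[
\Delta x_t+u_t\in C_t,\qquad x_t\in D_t,\qquad t=0,1,\ldots,
\]
where $x_{-1}=0$ and $C_t,D_t\subset\R^d$ are random closed convex sets containing the origin. Assume a credit limit: there are random vectors $b_t$ such that $-x-b_t\in C_t$ for all $x\in D_t$. Assume also the condition of \cite[Corollary~10]{pen} on each finite horizon. That is, for each $T$, the adapted $(z_t)_{t\le T}$ with $\Delta z_t\in C_t^\infty$, $z_t\in D_t^\infty$ and $z_T=0$ form a linear space. Then the model is locally linear.

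To see this, let $C^T$ impose the constraints up to time $T$, with $x_T\in D_T$ relaxed to $-x_T-b_T\in C_T$. These cylinders intersect in the full constraint. If $z$ is adapted and $(z,0)\in(C^T)^\infty$, then $\Delta z_T$ and $-z_T$ belong to $C_T^\infty$, and so does their sum $-z_{T-1}$. Thus $(z_0,\ldots,z_{T-1},0)$ lies in the above linear space. It follows that $-z$ satisfies the recession constraints before $T$ and that $z_{T-1}\in C_T^\infty$. Then $-\Delta z_T=z_{T-1}-z_T$ and $z_T=z_{T-1}+\Delta z_T$ belong to $C_T^\infty$ as well, so $(-z,0)\in(C^T)^\infty$.
\end{example}

The next two examples show that \eqref{lin} alone does not give closedness.

\begin{example}\label{ex:det}
Let $\Omega$ be a single point and let
\[
C=\{(x,u)\mid u\ge e^{-x_0},\ x_{t+1}\ge x_t^2\ \ \forall t\ge0\}.
\]
The set in \eqref{lin} is $\{0\}$, but $\C=(0,\infty)$.
\end{example}

\begin{example}[A finite random horizon]\label{ex:rand}
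Let $\Omega=\{(n,k)\mid n\ge0,\ k\ge1\}$, with probabilities proportional to $e^{-n^2-k}$. In scenario $(n,k)$, a price $s$ falls by one in each of the first $n$ periods, then rises by $1/k$, and then stays constant. Use the filtration generated by $s$ and put
\[
C(n,k)=\Big\{(x,u)\ \Big|\ u\le\sum_{t\le n}x_t\Delta s_{t+1},\quad x_t=0\ \ \forall t>n\Big\}.
\]
Each value is a finite-dimensional polyhedral cone. A strategy is described by its values $\xi_t$ on the atoms $\{n\ge t\}$. Its gain is $W_n+\xi_n/k$, where $W_n=-\sum_{t<n}\xi_t$.

If the gain is nonnegative, letting $k\to\infty$ shows that $W_n\ge0$ for all $n$. If $W_n=0$, then $\xi_n\ge0$ and $-\xi_n=W_{n+1}\ge0$. By induction $\xi=0$. Thus the set in \eqref{lin} is $\{0\}$, and $1\notin\C$.

On the other hand, $\xi_t=N(N+1)^t$ has gain $1-(N+1)^n(1-N/k)$. Hence $u^N=1-(N+1)^n1_{\{k>N\}}$ belongs to $\C$. For $1\le p<\infty$,
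\[
E|u^N-1|^p\le\text{const}\cdot\exp\big(-N+\tfrac14p^2\log^2(N+1)\big)\to0,
\]
so $\C\cap L^p$ is not even norm closed.
\end{example}

\section{A closedness criterion}\label{sec:cl}

For a sequence $\bx=(x^\nu)_{\nu=1}^\infty$ in $\R^I$, consider the linear space
\[
B(\bx)=\{v\in\R^{(I)}\mid\sup_\nu|v\cdot x^\nu|<\infty\}.
\]
Our first lemma assigns a limit to every sequence, bounded or not, without anticipation. It combines Gaussian elimination with a version of the random subsequence lemma of Kabanov and Stricker \cite{ks}.

\begin{lemma}\label{lem:lim}
There is a map $\Lambda$ from sequences in $\R^I$ to $\R^I$ with the following properties.
\begin{enumerate}
\item[(i)] The $i$th component of $\Lambda(\bx)$ is a Borel function of $(x^\nu_j)_{j\le i,\,\nu\ge1}$.
\item[(ii)] Every $\bx$ has a subsequence along which $v\cdot x^\nu\to v\cdot\Lambda(\bx)$ for all $v\in B(\bx)$.
\end{enumerate}
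\end{lemma}

\begin{proof}
Call $i$ a \emph{pivot} if some $v\in B(\bx)$ has $v_i=1$ and $v_j=0$ for all $j>i$. We first choose such a vector in a Borel way. Enumerate the pairs $(F,r)$, where $F\subset\{j\mid j<i\}$ is finite and $r$ is a positive integer. With $e_i$ the $i$th unit vector, set
\[
K_{F,r}(\bx)=\{v\in e_i+\R^F\mid |v|\le r,\ |v\cdot x^\nu|\le r\ \ \forall\nu\}.
\]
This mapping has a closed graph, takes values in a fixed compact set, and depends only on the coordinates in $F\cup\{i\}$. It therefore has a closed domain and a Borel selection depending only on those coordinates \cite[Corollary~14.6]{rw98}. Let $v^i$ be the selection from the first nonempty $K_{F,r}(\bx)$. All these sets are empty exactly when $i$ is not a pivot, and then we put $v^i=0$.

The vectors $v^i$ span $B(\bx)$. Indeed, if $i$ is the largest index in the support of $v\in B(\bx)$, then $i$ is a pivot and $v-v_iv^i$ is supported below $i$. Since $I$ is well ordered, this reduction ends after finitely many steps.

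Put $y^\nu_i=v^i\cdot x^\nu$. Each component of $(y^\nu)$ is bounded, so the set $Z$ of its cluster points in $\R^I$ is nonempty and compact. Define recursively
\[
\bar y_i=\max\{y_i\mid y\in Z,\ y_j=\bar y_j\ \ \forall j<i\}.
\]
A chain of nonempty compact sets has nonempty intersection, so the recursion is well defined and $\bar y\in Z$. If the finite sets $I_k$ increase to $I$, then
\[
\bar y_i=\inf_k\,\sup\{y^\nu_i\mid\nu\ge k,\ |y^\nu_j-\bar y_j|<1/k\ \text{ for all }j\in I_k\text{ with }j<i\}.
\]
For ``$\le$'', use a subsequence converging to $\bar y$. For ``$\ge$'', choose $\nu_k$ within $1/k$ of the $k$th supremum and take a cluster point of $(y^{\nu_k})$. By this formula and transfinite induction, $\bar y_i$ has the measurability required in (i).

Finally, define $\bar x=\Lambda(\bx)$ recursively by $\bar x_i=\bar y_i-\sum_{j<i}v^i_j\bar x_j$. Then (i) holds, and $v^i\cdot\bar x=\bar y_i$ for every $i$. Any subsequence along which $y^\nu\to\bar y$ satisfies (ii).
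\end{proof}

By (i), applying $\Lambda$ pointwise to a sequence in $\N$ gives an element of $\N$. By (ii), $\Lambda(\bx)$ is a cluster point of $\bx$ when all components of $\bx$ are bounded.

The second lemma produces elements of $B(\bx)$. It extends the sufficiency part of \cite[Theorem~6]{pen}, and its proof adapts the elimination argument of \cite{ks}.

\begin{lemma}\label{lem:bdd}
Let $I=\{1,\ldots,n\}$, let $\bx$ be a sequence in $\N$, and let $L(\omega)$ be linear subspaces of $\R^n$. Assume that every $z\in\N$ that belongs a.s.\ to the horizon cone of $\{x^\nu\mid\nu\ge1\}+L$ belongs a.s.\ to $L$. Then $L^\perp\subset B(\bx)$ a.s.
\end{lemma}

\begin{proof}
The set $S=\{\alpha x^\nu\mid\alpha\in[0,1],\ \nu\ge1\}+L$ has the same horizon cone as the set in the statement. Let $\LL=\{\ell\in\N\mid\ell\in L\text{ a.s.}\}$. We prove the following for $i=n+1,n,\ldots,1$.

\medskip\noindent
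$(H_i)$ \emph{Let $a^\nu\in S$ a.s. Suppose that $a^\nu_j$ is $\F_j$-measurable for $j\ge i$, and a.s.\ bounded in $\nu$ for $j<i$. Then there are $\ell^\nu\in\LL$, with $\ell^\nu_j=0$ for $j<i$, such that $(a^\nu-\ell^\nu)$ is a.s.\ bounded.}

\medskip
The statement $(H_{n+1})$ is trivial, and $(H_1)$ implies the lemma. Assume $(H_{i+1})$, let $a^\nu$ be as in $(H_i)$, and put $A=\{\sup_\nu|a^\nu_i|=\infty\}\in\F_i$. On $A$, let $\tau_k$ be the first $\nu$ with $|a^\nu_i|\ge k$ and let $z^k=a^{\tau_k}/|a_i^{\tau_k}|$. Off $A$, let $z^k=0$. Then $z^k_j$ is $\F_j$-measurable for $j\ge i$. Almost surely, $z^k\in S$, $|z^k_i|=1_A$, and $z^k_j\to0$ for $j<i$.

By $(H_{i+1})$ there are $\ell^k\in\LL$, vanishing in the first $i$ components, such that $(z^k-\ell^k)$ is a.s.\ bounded. We may replace $\ell^k$ by $1_A\ell^k$. Applying $\Lambda$ to the components $j\ge i$ gives a $z\in\N$, with $z_j=0$ for $j<i$, that is a.s.\ a cluster point of $(z^k-\ell^k)$. On $A$ we have $|a^{\tau_k}_i|(z^k-\ell^k)\in S$, and off $A$ we have $z=0$. Thus $z\in S^\infty$ a.s., and so $z\in\LL$.

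It follows that $a^\nu_iz_iz\in\LL$. Since $z_i^2=1_A$ a.s., the sequence $a^\nu-a^\nu_iz_iz$ lies a.s.\ in $S$ and has the bounded $i$th component $1_{A^c}a^\nu_i$. Applying $(H_{i+1})$ to this sequence proves $(H_i)$.
\end{proof}

For finite $I$ and $J$, part (c) of the following theorem is \cite[Theorem~8]{pen}.

\begin{theorem}\label{thm:cl}
Let $C=\bigcap_kC^k$ a.s., where the cylinders $C^k$ satisfy the linearity condition. If $x^\nu\in\N$, $u^\nu\to u$ a.s., and $(x^\nu,u^\nu)\in C^k$ a.s.\ whenever $\nu\ge k$, then
\begin{equation}\label{limit}
(\Lambda(\bx),u)\in C\quad\text{a.s.}
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] The set $\C$ is closed under almost sure convergence.
\item[(b)] We have $u\in\C$ if and only if, for each $k$, some $x\in\N$ satisfies $(x,u)\in C^1\cap\cdots\cap C^k$ a.s.
\item[(c)] If $C$ is convex-valued, $\C\cap L^p(J)$ is weakly closed for every $p\in[1,\infty]$.
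\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and work in the finitely many coordinates of $C^k$. Let $L$ be its invariance space. Since $(u^\nu)$ is a.s.\ bounded, every horizon direction $z$ of $\{x^\nu\mid\nu\ge k\}+L$ satisfies $(z,0)\in(C^k)^\infty$. Lemma~\ref{lem:bdd} thus gives $L^\perp\subset B(\bx)$ a.s.

Let $\pi$ be the orthogonal projection onto $L^\perp$. For almost every $\omega$, we have $(\pi x^\nu,u^\nu)\in C^k$ for $\nu\ge k$, and Lemma~\ref{lem:lim} gives a subsequence along which $\pi x^\nu\to\pi\Lambda(\bx)$. As $C^k$ is closed and invariant under $L$, we get $(\Lambda(\bx),u)\in C^k$. The strategy $\Lambda(\bx)$ is the same for all $k$, which proves \eqref{limit}.

Parts (a) and (b) are special cases. In (c), the convex set $\C\cap L^1(J)$ is closed in the Fr\'echet space $L^1(J)$, by (a). It is therefore an intersection of half-spaces defined by elements of $L^\infty_0(J)\subset L^q_0(J)$.
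\end{proof}

\begin{remark}
The proofs of \eqref{limit}, (a) and (b) use no measurability of $C$ or $u$. The only property of null sets they use is that they form a $\sigma$-ideal. These statements therefore hold quasi surely for an arbitrary family of measures. A finite-horizon frictionless market gives \cite[Theorem~2.2]{bn}.
\end{remark}

By Example~\ref{ex:eq}, the gains $\sum_{t<\tau}x_t\cdot\Delta s_{t+1}$, $x\in\N$, form a closed subspace of $L^0$ for any process $s$ and any finite random time $\tau$. For adapted $s$ and a fixed horizon, this is Stricker's lemma \cite{str}. In Example~\ref{ex:cur}, a claim process that can be hedged up to each finite date can be hedged forever by a single strategy.

Theorem~\ref{thm:cl} fails for every countable totally ordered index set that is not well ordered. The obstruction is Tsirelson's equation in discrete time; see Yor \cite{yor}.

\begin{example}[An infinite past]
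Let $i_1>i_2>\cdots$ be indices, let $\xi_k$ be independent symmetric random signs, and let $\F_i$ be generated by the $\xi_k$ with $i_k\le i$. The equations $x_{i_k}-x_{i_{k+1}}=u_k$ form a locally linear constraint. Each $(\xi_1,\ldots,\xi_\nu,0,\ldots)$ belongs to $\C$, with $x_{i_k}=\sum_{j=k}^\nu\xi_j$. If the limit $\xi$ belonged to $\C$, then $x_{i_1}=\xi_1+\cdots+\xi_k+x_{i_{k+1}}$ would be a sum of independent terms. Its characteristic function would be bounded in modulus by $|\cos\theta|^k$ for all $k$, which contradicts continuity at $\theta=0$.
\end{example}

We now return to \eqref{p}. The lower bound in the next theorem and the way it is used come from \cite{per,pp22}, which treat finite $I$ and $J$. The bound holds, for instance, when $f$ is bounded below by an integrable random variable.

\begin{theorem}\label{thm:dual}
Let $f$ be a convex normal integrand with a locally linear epigraph, and let $\varphi(u^0)<\infty$ for some $u^0\in L^p(J)$. Assume that there are $\bar w\in\N^\perp$, $\bar y,\bar y'\in L^q_0(J)$, $\beta\in L^1$ and $\eps>0$ such that, almost surely, for all $(x,u)$,
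\begin{equation}\label{lb}
f(x,u)\ge\max\{x\cdot\bar w+u\cdot\bar y,\ (1+\eps)x\cdot\bar w+u\cdot\bar y'\}-\beta.
\end{equation}
Then, for every $u\in L^p(J)$, the infimum in \eqref{p} is attained and
\[
\varphi(u)=\sup\{E[u\cdot y]-Ef^*(w,y)\mid w\in\N^\perp,\ y\in L^q_0(J)\}.
\]
\end{theorem}

\begin{proof}
Choose $x^0\in\N$ with $Ef(x^0,u^0)<\infty$. By \eqref{lb} and Lemma~\ref{lem:zero}, $x^0\cdot\bar w$ and $f(x^0,u^0)$ are integrable. Following \cite{rw76,pp22}, we perturb the information constraint and consider the convex function
\[
\psi(z,u)=\inf_{x\in\N}Ef(x+z,u),\qquad(z,u)\in L^\infty(I)\times L^p(J).
\]
Give this space the metrizable topology defined by the seminorms
\[
E\frac{|z_i|}{1+|x^0_i|},\qquad E|u_j|,\qquad E|z\cdot\bar w|,\qquad E|u\cdot\bar y|,\qquad E|u\cdot\bar y'|.
\]
These embed it in a product of $L^1$-spaces. By the Hahn--Banach theorem, each continuous linear functional has the form $E[z\cdot w+u\cdot y]$ with $w\in L^1_0(I)$, $y\in L^q_0(J)$ and $x^0\cdot w\in L^1$.

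Put $g(z,u)=z\cdot\bar w+u\cdot\bar y-\beta$. If $Ef(x+z,u)<\infty$, then \eqref{lb} and Lemma~\ref{lem:zero} give $E[x\cdot\bar w]=0$. In particular, $\psi\ge Eg>-\infty$.

Let $(z^\nu,u^\nu)\to(z,u)$, and let $x^\nu\in\N$ satisfy $Ef(x^\nu+z^\nu,u^\nu)\le\alpha+1/\nu$ for a real $\alpha$. Define
\[
h^\nu=f(x^\nu+z^\nu,u^\nu)-x^\nu\cdot\bar w-g(z^\nu,u^\nu)\ \ge0.
\]
Then $\limsup Eh^\nu\le\alpha-Eg(z,u)$. By \eqref{lb},
\[
\eps(x^\nu+z^\nu)\cdot\bar w\le h^\nu+u^\nu\cdot(\bar y-\bar y'),
\]
so the mean-zero variables $x^\nu\cdot\bar w$ are bounded in $L^1$.

Pass to a subsequence along which $(z^\nu,u^\nu)$ converges a.s. By Koml\'os' theorem \cite{kom}, the Ces\`aro means of a further subsequence of the $L^1$-bounded sequence $(h^\nu,x^\nu\cdot\bar w)$ converge a.s.\ to an integrable pair $(\eta,\zeta)$. Fatou's lemma gives $E\eta\le\alpha-Eg(z,u)$. Denoting Ces\`aro means by tildes, we have by convexity
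\[
f(\tilde x^\nu+\tilde z^\nu,\tilde u^\nu)\le\tilde h^\nu+\tilde x^\nu\cdot\bar w+g(\tilde z^\nu,\tilde u^\nu).
\]
The constraint $f(x+z,u)\le r$ with parameter $(z,u,r)$ is locally linear, as one sees by substituting $x+z$ for $x$ in the cylinders that define $\epi f$. By Theorem~\ref{thm:cl}, $x=\Lambda(\tilde\bx)$ satisfies $f(x+z,u)\le\eta+\zeta+g(z,u)$. Lemma~\ref{lem:lim}(ii) gives $\zeta=x\cdot\bar w$, so $E\zeta=0$ by Lemma~\ref{lem:zero}. Hence $Ef(x+z,u)\le\alpha$. This shows that $\psi$ is lower semicontinuous and that the infimum defining it is attained.

Being proper, $\psi$ equals its biconjugate. Let $(w,y)$ be a continuous functional with $\psi^*(w,y)<\infty$. Since $\psi(z,u^0)=\varphi(u^0)$ for all adapted $z\in L^\infty(I)$, we have $w\in\N^\perp$, and so $E[x^0\cdot w]=0$. Lemma~\ref{lem:sel}(ii), applied to $\epi f-(x^0,u^0,f(x^0,u^0))$ and $c=(w,y,-1)$, now gives
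\[
\psi^*(w,y)\ge E[f^*(w,y)-x^0\cdot w]=Ef^*(w,y).
\]
Thus $\varphi(u)=\psi^{**}(0,u)$ is at most the supremum in the statement. The reverse inequality is \eqref{weak}.
\end{proof}

For instance, the linear-quadratic problem of Example~\ref{ex:lq} has a solution and no duality gap whenever its value is finite.

\section{Necessity of local linearity}\label{sec:nec}

An individual set $\C$ can be closed without any linearity, already over a finite horizon \cite{km}. The next theorem shows that local linearity is a property of the barrier cone, and that it is the weakest such property that guarantees closedness.

A \emph{face} of a convex cone $V$ is a nonempty convex subcone $\Phi$ such that $v,v'\in V$ and $v+v'\in\Phi$ imply $v,v'\in\Phi$. Every face satisfies $\Phi=V\cap\spn\Phi$. Condition (e) below plays the role of the strictly consistent price systems of Schachermayer \cite{sch04}, whose existence in finite-horizon currency markets is equivalent to linearity by Rokhlin \cite{rok}.

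\begin{theorem}\label{thm:nec}
Let $C$ be measurable with nonempty closed convex values and barrier cone $V$, and fix $p\in[1,\infty]$. Call $\tilde C$ \emph{similar} to $C$ if it is a mapping of the same kind, with any countable parameter index set $\tilde J$, and its barrier cone is a.s.\ $V$. Let $\tilde\C$ be the corresponding set \eqref{C}. The following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is locally linear.
\item[(b)] If $\bx$ is a sequence in $\N$ such that, almost surely, $\sup_\nu v\cdot x^\nu<\infty$ for all $v\in V$, then $V\subset B(\bx)$ a.s.
\item[(c)] $\tilde\C$ is closed in probability for every $\tilde C$ similar to $C$.
\item[(d)] $\tilde\C\cap L^p(\tilde J)$ is weakly closed for every $\tilde C$ similar to $C$.
\item[(e)] There is a sequence in $\N^\perp$ that, almost surely, is contained in $V$ but in no proper face of $V$.
\end{enumerate}
\end{theorem}

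\begin{proof}
(a)$\Rightarrow$(b). Write $C=\bigcap_kC^k$ as in the definition, and let $L^k$ be the invariance space of $C^k$. Project $C$ to the coordinates of $C^k$, add $L^k\times\{0\}$, and take the closure. This gives a nonempty closed convex set $C'\subset C^k$. If $\sigma_{C'}(v,y)<\infty$, then $v\in V\cap(L^k)^\perp$, so $v\cdot z\le0$ for every horizon direction $z$ of $\{x^\nu\mid\nu\ge1\}+L^k$. Every such $z$ therefore has $(z,0)\in(C')^\infty\subset(C^k)^\infty$. Lemma~\ref{lem:bdd} gives $(L^k)^\perp\subset B(\bx)$ a.s. By \eqref{span}, the span of the spaces $(L^k)^\perp$ contains $V$.

(e)$\Rightarrow$(b). Let $w$ be a member of the sequence. Work in a nonrandom finite set of coordinates supporting $w$, and let $L=w^\perp$. A horizon direction $z$ of $\{x^\nu\mid\nu\ge1\}+L$ has $w\cdot z\le0$. If $z$ is adapted, then $z\in L$ a.s.\ by Lemma~\ref{lem:zero}. Thus $w\in B(\bx)$ a.s.\ by Lemma~\ref{lem:bdd}. Since $V\cap B(\bx)$ is a.s.\ a face of $V$, it equals $V$.

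(b)$\Rightarrow$(c). Let $(x^\nu,u^\nu)\in\tilde C$ and, passing to a subsequence, let $u^\nu\to u$ a.s. If $\sigma_{\tilde C}(v,y)<\infty$, then $v\cdot x^\nu\le\sigma_{\tilde C}(v,y)-y\cdot u^\nu$ is bounded above. By (b) and Lemma~\ref{lem:lim}, almost surely, $v\cdot\Lambda(\bx)+y\cdot u\le\sigma_{\tilde C}(v,y)$ for all such $(v,y)$. Hence $(\Lambda(\bx),u)\in\tilde C$.

(c)$\Rightarrow$(d) follows as in Theorem~\ref{thm:cl}(c).

(d)$\Rightarrow$(a) and (e). We use separation and exhaustion, as in the Kreps--Yan theorem. Translating $C$ by a measurable selection affects none of the conditions, so assume $0\in C$. Let $(v^l,y^l)$ be the vectors given by Lemma~\ref{lem:sel}(i). Fix $l$ and an event $A$ with $P(A)>0$. Define a constraint with parameter $(z,u,s,r)$ by
\[
\tilde C=\{(x,z,u,s,r)\mid(x+z,u)\in C,\ \exp(v^l\cdot x+s)\le r\}.
\]
With $\Gamma=\epi\exp$, this is the image of $\R^I\times C\times\Gamma$ under the linear homeomorphism
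\[
(x,(a,u),(t,r))\mapsto(x,\ a-x,\ u,\ t-v^l\cdot x,\ r).
\]
The value $\sigma_\Gamma(\lambda,\mu)$ is finite for some $\mu$ exactly when $\lambda\ge0$. The barrier cone of $\tilde C$ is therefore $V+\R_+v^l=V$, and $\tilde C$ is similar to $C$.

The point $(0,0,0,1_{A^c})$ is not in $\tilde\C$. By (d), it is strictly separated from $\tilde\C\cap L^p(\tilde J)$ by some $(v,y,\lambda,\mu)\in L^q_0(\tilde J)$. That set contains $(a-x,u,t-v^l\cdot x,r)$ whenever $x\in\N$, $(a,u)\in C$ and $(t,r)\in\Gamma$ have bounded components. Varying $x$ shows that
\[
w:=v+\lambda v^l\in\N^\perp.
\]
Varying the other variables and using Lemma~\ref{lem:sel}(ii) gives
\begin{equation}\label{sep}
E\sigma_C(v,y)+E\sigma_\Gamma(\lambda,\mu)<E[\mu1_{A^c}].
\end{equation}
Here $\sigma_C\ge0$ and $\sigma_\Gamma(\lambda,\mu)\ge\mu$, so both integrands are a.s.\ finite. Thus $v\in V$, $\lambda\ge0$ and $w\in V$. Since $\sigma_\Gamma(0,\mu)\ge0$, inequality \eqref{sep} also rules out $\lambda=0$ a.s.\ on $A$.

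Associate with these data the cylinder defined by the two inequalities
\begin{equation}\label{wedge}
v\cdot x+y\cdot u\le\sigma_C(v,y),\qquad
\lambda\big(v^l\cdot x+y^l\cdot u-\sigma_C(v^l,y^l)\big)\le0.
\end{equation}
It contains $C$. If $z\in\N$ and $(z,0)$ is a.s.\ a recession direction of it, then $v\cdot z\le0$ and $\lambda v^l\cdot z\le0$. Their sum $w\cdot z$ vanishes by Lemma~\ref{lem:zero}, so both terms vanish. Hence the cylinder satisfies the linearity condition.

As $A$ was arbitrary, for each $l$ we can choose countably many such data so that the events $\{\lambda>0\}$ cover $\Omega$ a.s. Taken over all $l$, the corresponding cylinders \eqref{wedge} intersect in $C$, which proves (a). Almost surely, a face of $V$ that contains all the corresponding $w$ contains every $v^l$. By \eqref{span} it then equals $V$, which proves (e).
\end{proof}

In frictionless markets, the converse can be stated for the individual model. The following explains Example~\ref{ex:rand}. For a bounded horizon, closedness follows from the absence of arbitrage, and one recovers the theorem of Dalang, Morton and Willinger \cite{dmw}.

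\begin{corollary}[Fundamental theorem of asset pricing]
Let $s$ be an adapted $\R^d$-valued process whose paths are eventually constant, and let
\[
\C=\Big\{u\in L^0\ \Big|\ \exists x\in\N:\ u\le\sum_tx_t\cdot\Delta s_{t+1}\Big\}.
\]
Let $\Q$ be the set of probability measures $Q\ll P$ under which $s-s_0$ is a martingale that is constant after some nonrandom date. The following are equivalent.
\begin{enumerate}
\item[(i)] $\C\cap L^0_+=\{0\}$ and $\C$ is closed in probability.
\item[(ii)] Whenever $P(A)>0$, some $Q\in\Q$ has $Q(A)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $a=(\Delta s_{t+1})_{t\ge0}$ and $C=\{(x,u)\mid u\le a\cdot x\}$. A probability density $y$ defines a member of $\Q$ exactly when $ya\in\N^\perp$.

Under (ii), there are countably many such densities $y^k$ with $\sup_ky^k>0$ a.s. By Lemma~\ref{lem:zero}, $y^ka\cdot x\ge0$ implies $y^ka\cdot x=0$ for $x\in\N$. This excludes arbitrage and shows that the cylinders $y^k(u-a\cdot x)\le0$ satisfy the linearity condition. They intersect in $C$, so Theorem~\ref{thm:cl} gives (i).

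Under (i), the convex cone $\{(z,u)\in L^1(I)\times L^1\mid u-a\cdot z\in\C\}$ is closed and omits $(0,1_A)$. Separate with a bounded, finitely supported $(v,y)$ that is nonpositive on the cone and has $E[y1_A]>0$. The cone contains $(z,0)$ for all adapted $z\in L^\infty(I)$, so $v\in\N^\perp$. It also contains all integrable selections of $C$, so $\sigma_C(v,y)=0$ a.s.\ by Lemma~\ref{lem:sel}(ii). Thus $y\ge0$ and $ya=-v$. The density $y/Ey$ defines the required measure.
\end{proof}

\section{Semicoercive problems}\label{sec:semi}

Suppose now that there are finitely many periods. That is, $I$ consists of consecutive blocks $I_0,\ldots,I_T$, possibly infinite, and $\F_i=\G_t$ for $i\in I_t$. The following stochastic counterpart of Dieudonn\'e's theorem \cite{die} gives a scenariowise condition under which \eqref{lin} is enough. Example~\ref{ex:det} shows that the condition cannot be omitted, and Example~\ref{ex:rand} shows that the theorem fails with infinitely many periods.

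\begin{theorem}\label{thm:semi}
In the above setting, let $C$ be measurable with nonempty closed convex values. Assume that, for almost every $\omega$, there is a finite set $F\subset I$, which may depend on $\omega$, such that $V(\omega)+\R^F=\R^{(I)}$. Then $C$ is locally linear if and only if it satisfies \eqref{lin}.
\end{theorem}

\begin{proof}
Necessity was noted in Section~\ref{sec:ex}. Assume that the set $\LL$ in \eqref{lin} is linear, and let $\bx$ be as in Theorem~\ref{thm:nec}(b).

For each finite $F\subset I$, choose a countable family in $\LL$ that maximizes the expected dimension of the pointwise span of its projection to $\R^F$. The maximum is attained because countable families can be merged. Let $(\ell^k)$ enumerate the union of these families, and put
\[
D(\omega)=\{v\in\R^{(I)}\mid v\cdot\ell^k(\omega)=0\ \ \forall k,\quad\sup_\nu v\cdot x^\nu(\omega)<\infty\}.
\]
This convex cone contains $V$ a.s., because $\LL$ is linear. By maximality, each $z\in\LL$ annihilates $D$ a.s. It suffices to show that $D$ is a.s.\ linear, since then $V\subset D\subset B(\bx)$.

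Let $Y_t=\R^{(I_0\cup\cdots\cup I_t)}$, $Y_{-1}=\{0\}$ and $D_t=D\cap Y_t$. If $D_t+Y_{t-1}$ is linear, then each $v\in D_t$ has a $v'\in D_t$ with $v+v'\in D_{t-1}$. If $D_{t-1}$ is also linear, it follows that $-v=v'-(v+v')\in D_t$. So it is enough to prove that every $D_t+Y_{t-1}$ is a.s.\ linear. Suppose not, and let $t$ be the largest index for which this fails.

Call $e$ a \emph{unit} of a convex cone $K$ if $e\in K$ and, for each $v\in K$, we have $re-v\in K$ for some $r\ge0$. Fix $\omega$ outside a null set, and take $F$ with $D+\R^F=\R^{(I)}$. Any $e$ in the relative interior of $D\cap\R^F$ is a unit of $D$. Indeed, given $v\in D$, there is a $v'\in D$ with $v+v'\in\R^F$, and then $re-v-v'\in D$ for large $r$. Next, if $s>t$ and $e$ is a unit of $D_s$, there is an $e'\in D_s$ with $e+e'\in Y_{s-1}$, and $e+e'$ is a unit of $D_{s-1}$. Consequently $D_t$ has a unit $e$, which is also a unit of $D_t+Y_{t-1}$.

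We now use M.~Riesz's extension theorem: if $K$ is a convex cone, $Y$ is a subspace and $K+Y$ is linear, then a linear functional on $Y$ that is nonpositive on $K\cap Y$ has a linear extension that is nonpositive on $K$. Where $K=D_t+Y_{t-1}$ is not linear, we have $-e\notin K$, while $K+\R e$ is linear. Extending the functional $re\mapsto-r$ gives a functional $z$ on $Y_t$ that vanishes on $Y_{t-1}$, is nonpositive on $D_t$, and does not annihilate $D_t$. For $s=t+1,\ldots,T$, the same theorem extends any functional on $Y_{s-1}$ that is nonpositive on $D_{s-1}$ to one on $Y_s$ that is nonpositive on $D_s$.

These choices can be made adapted. For each finite $F$, the mapping $D_s\cap\R^F$ has a $\G_s$-measurable graph, and hence a dense sequence of $\G_s$-measurable selections. Being nonpositive on $D_s$ and annihilating $D_s$ are therefore conditions on $(\omega,z)$ that are jointly measurable with respect to $\G_s$. Apply the selection theorem at time $t$, taking $z=0$ where no functional of the required kind exists, and then at times $t+1,\ldots,T$. We obtain a $z\in\N$ that is a.s.\ nonpositive on $D$ and, with positive probability, does not annihilate $D$. Since $V\subset D$, we have $z\in\LL$, a contradiction.
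\end{proof}

In finite dimensions, the growth condition below holds with $K$ the identity. The corollary thus extends \cite[Theorem~8]{pen} with the hypothesis \eqref{lin} unchanged. No adaptedness, integrability or uniformity in $\omega$ is required of $c$ or $K$.

\begin{corollary}[Hilbert-valued decisions]
Let $H=H_0\times\cdots\times H_T$ be a product of separable Hilbert spaces, and let $\N$ consist of the $x$ whose $H_t$-component is $\G_t$-measurable for each $t$. Let $C:\Omega\rightrightarrows H\times\R^m$ be measurable with nonempty closed convex values. Assume that, for almost every $\omega$, there are a number $c$ and a compact operator $K$ on $H$ such that
\[
\|x\|\le c(1+|u|)+\|Kx\|\qquad\text{for all }(x,u)\in C(\omega).
\]
If \eqref{lin} holds, then $\C$ is closed in probability and $\C\cap L^p$ is $\sigma(L^p,L^q)$-closed for every $p\in[1,\infty]$.
\end{corollary}

\begin{proof}
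Orthonormal bases of the $H_t$ identify $H$ with the Borel subset $\ell^2(I)$ of $\R^I$ and preserve Borel sets. Fix $\omega$. By compactness, there is a finite $F$ with $\|K(x-x_F)\|\le\|x\|/2$ for all $x\in H$. On $C(\omega)$ we then have
\[
\|x\|\le2c(1+|u|)+2\|K\|\,|x_F|.
\]
A coordinatewise convergent sequence in $C(\omega)$ is thus norm bounded and weakly convergent. Hence $C(\omega)$ is closed in the product topology.

For $v\in\R^{(I)}$, the same bound shows that
\[
(a,u)\mapsto\sup\{v\cdot x\mid(x,u)\in C(\omega),\ x_F=a\}
\]
is a proper concave function on $\R^F\times\R^m$. It has an affine majorant, so $v\in V(\omega)+\R^F$. Theorems~\ref{thm:semi} and \ref{thm:cl} now apply.
\end{proof}

\end{document}
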